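# How acute must the angle be for overparameterization to help a minority group?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-group regression model of Maity, Roy, Xue, Yurochkin and Sun, adding random features does not harm the minority group. Their simulations suggest that the same holds for max-margin classification whenever the groups' coefficient vectors form an acute angle, and they leave the classification problem open. We show that this extension is false, and we locate where it fails. For wide models trained on large samples, the critical angle is the root $\theta_{\rm w}\approx72.9^\circ$ of $\tan\theta+\sin2\theta=3\theta$. Up to this angle, width helps both groups, whatever their proportions and signal strengths. At every larger acute angle, there are examples in which the minority error strictly increases throughout the overparameterized regime. If all interpolating widths are considered, the sharp angle for rare minorities with noiseless labels is about $65.0^\circ$. With three groups, harm occurs at arbitrarily small angles.

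## 1 Introduction

Models that interpolate their training data often improve as they grow. Random feature models reproduce this behavior in regression [2] and in classification [3]. These results concern the error averaged over a population, and an improvement on average need not reach every group.

Sagawa et al. [5] show that overparameterization can harm minority groups when a spurious feature is available. In the experiments of Pham et al. [6], larger models generally do no harm. Maity et al. [1] support the second finding in a regression model whose groups differ only in their coefficient vectors. They also simulate max-margin classification, with angles $0^\circ,45^\circ,90^\circ,135^\circ,180^\circ$ between the vectors. They report that width helps the minority at acute angles and harms it at obtuse ones, and they pose the analysis of this model as an open problem [1, Section 5].

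In this paper, we ask how far their regression conclusion extends to classification. We find that *an acute angle is not enough*. Our main contributions are:

1. We derive the limiting error of each group for ReLU and leaky ReLU features (Theorem 1).
2. We prove that $\theta_{\rm w}\approx72.9^\circ$ is the sharp critical angle for wide models and large samples. Beyond it, the minority error can increase over the entire range of widths exceeding the sample size (Theorem 2).
3. We find a second sharp angle, $\theta_{\rm c}\approx65.0^\circ$, which governs rare minorities at all interpolating widths (Theorem 3).
4. We show that no positive angle is safe for three groups (Corollary 4).

The examples involve neither spurious features nor covariate shift.

## 2 Problem setup

### 2.1 Data generating process

We use the classification model of [1]. A sample belongs to the minority group $g=0$ with probability $\varepsilon_0=\varepsilon\in(0,1/2]$, and to the majority group $g=1$ with probability $\varepsilon_1=1-\varepsilon$. In both groups $x\sim N(0,I_d)$. The label $y\in\{\pm1\}$ satisfies
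$$\mathbb P(y=1\mid x,g)=\big(1+\exp(-F_g\beta_g^\top x)\big)^{-1}.$$
Here $\beta_0,\beta_1$ are unit vectors at an angle $\theta\in(0,\pi/2)$, and $F_g\in(0,\infty]$ is the signal strength. The value $F_g=\infty$ denotes noiseless labels $y=\operatorname{sign}(\beta_g^\top x)$.

We may assume that both vectors lie in the plane of the first two coordinates. We write $u\in\mathbb R^2$ for these coordinates of $x$, and put $Y=yu$.

### 2.2 Random feature models

The features are $z(x)=\sigma(Wx)\in\mathbb R^N$, where $W$ has independent $N(0,1/d)$ entries. We take
$$\sigma(t)=t+\alpha|t|,\qquad \alpha>0,\qquad \lambda=\alpha^2(1-2/\pi).$$
The choice $\alpha=1$ gives the ReLU, up to an irrelevant factor. The constant $\lambda$ is the variance of the nonlinear part of $\sigma$.

### 2.3 Training of the random feature model

Given $n$ independent samples, the learner solves the hard-margin problem
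$$\hat a=\arg\min\{\|a\|_2:\ y_i\,a^\top z(x_i)\ge1\text{ for all }i\}$$
and predicts $\operatorname{sign}(\hat a^\top z(x))$. We let $d\to\infty$ with $n/d\to\psi\in(0,\infty)$ and $N/n\to\gamma$. The overparameterized regime of [1] is $\gamma\ge1$, although interpolation starts at smaller widths.

## 3 Random feature classification model

Below, $G$ and $G'$ are independent standard normal variables, with density $\varphi$ and distribution function $\Phi$.

**Definition 1.** For $m\in\mathbb R^2$ and $\xi\ge0$, let $L(m,\xi)=\mathbb E(1+\sqrt\xi\,G-m^\top Y)_+^2$. The *limit program* minimizes $A\ge0$ over $m\in\mathbb R^2$ and $q,h,t\in\mathbb R$, subject to
$$\gamma\psi q^2+\|m\|^2+h^2+(A-t)^2\le\gamma\psi A^2,\tag{P1}$$
$$\sqrt{L(m,\xi)}\le h/\sqrt\psi+\sqrt{\lambda\gamma}\,q,\qquad\text{where }\xi=\lambda A^2+t^2+h^2.\tag{P2}$$

By Lemma 5, the program is feasible exactly when $\gamma$ exceeds a threshold $\gamma_0>0$. Its solution is then unique.

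**Theorem 1.** *Let $\gamma>\gamma_0$, and let $A,m,\xi$ be given by the solution of the limit program. The training data are separable with probability tending to one. The test error on group $g$ converges in probability to*
$$R_g(\gamma)=\mathbb P\big(m^\top Y<\sqrt\xi\,G\mid g\big).$$
*The same holds if a third group, with direction in the same plane, is added.*

**Two effects of width.** As $\psi\to\infty$, the program reduces to
$$m=\arg\min L(\cdot,\xi),\qquad L(m,\xi)=\gamma\xi.\tag{1}$$
Increasing $\gamma$ lowers the variance $\xi$ of the noise in the prediction. It also changes the loss that $m$ minimizes, so $m$ rotates. For a rare minority, the rotation is toward the majority. The following functions measure which effect wins.

**Definition 2.** For $\kappa\ge0$, write $I_j=\mathbb E[(\kappa+G)^j;\ \kappa+G>0]$, and define
$$H(\theta)=\frac{\cos\theta\,(\theta-\sin\theta\cos\theta)}{\sin^3\theta},\qquad K(\kappa)=\frac{I_3}{6I_1}\Big(\frac{2I_0}{I_2}-\frac{\varphi(\kappa)}{I_1}\Big).$$
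Let $K_{\max}=\sup_{\kappa\ge0}K(\kappa)$. The critical angles are given by
$$H(\theta_{\rm w})=\tfrac13,\qquad \theta_{\rm c}=\inf\{\theta:H(\theta)<K_{\max}\}.$$

A substitution gives $H(\theta)=2\int_0^1x^2\big(1+(1-x^2)\tan^2\theta\big)^{-1/2}dx$, so $H$ decreases strictly from $2/3$ to $0$. The equation for $\theta_{\rm w}$ is equivalent to $\tan\theta+\sin2\theta=3\theta$.

We have $K(0)=K(\infty)=1/3$ and $K(1.7)\approx0.426$. Thus $K_{\max}$ is attained in $(0,\infty)$, and $\theta_{\rm c}<\theta_{\rm w}$. Numerically, $\theta_{\rm c}\approx65.0^\circ$ and $\theta_{\rm w}\approx72.9^\circ$.

**Theorem 2 (wide models).** *Fix $\alpha>0$.*

*(a) Let $\theta\le\theta_{\rm w}$. For all $\varepsilon,F_0,F_1$, there is $C$ such that, if $\psi\ge C$, both $R_0$ and $R_1$ are strictly decreasing on $[C,\infty)$.*

*(b) Let $\theta_{\rm w}<\theta<\pi/2$. For every sufficiently small $\varepsilon$, there is $C$ such that, if $\psi,F_0,F_1\ge C$, then $R_0$ is strictly increasing and $R_1$ is strictly decreasing on all of $[1,\infty)$.*

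Thus an acute angle admits an example with harm at every $\gamma\ge1$, for all large $\psi$, if and only if it exceeds $\theta_{\rm w}$. At narrower interpolating widths, harm begins at a smaller angle.

**Theorem 3 (all interpolating widths).**

*(a) Let $\theta<\theta_{\rm c}$ and $F_0=F_1=\infty$. There is $\varepsilon(\theta)>0$ such that, for all $\varepsilon<\varepsilon(\theta)$, all $\psi$ and all $\alpha$, the error $R_0$ is strictly decreasing on $(\gamma_0,\infty)$.*

*(b) Let $\theta_{\rm c}<\theta<\pi/2$ and fix $\alpha$. For every sufficiently small $\varepsilon$, there is $C$ such that, if $\psi,F_0,F_1\ge C$, then $R_0$ is strictly increasing on some interval in $(\gamma_0,\infty)$.*

**Size of the effect.** With noiseless labels, the majority's own rule has minority error $\theta/\pi$. For $\psi=\infty$ and $\varepsilon\to0$, the trained classifier improves on this by an amount of order $\varepsilon^{2/3}$. As $\gamma$ goes from $\gamma_0$ to $\infty$, the improvement is divided by $(\pi/2)^{1/3}(2-3H(\theta))+o(1)$, which approaches $2.32$ near the right angle (Appendix B.3).

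The harm is therefore small in absolute terms, but it can remove more than half of what the minority gains from being in the training set. The part of this change that occurs on $\gamma\ge1$ is $o(\varepsilon^{2/3})$.

### 3.1 Limiting risk for three groups

**Corollary 4.** *Fix $\alpha>0$ and any $\theta\in(0,\pi/4)$. Consider three groups with coplanar directions at angles $0,\theta,2\theta$. There are group proportions, a finite common signal strength and a finite $\psi$ for which the third group is the smallest and its limiting error is strictly increasing on $\gamma\in[1,\infty)$.*

All proofs are in the appendices.

## 4 Related work

**Max-margin asymptotics.** Equation (1) is a version of Gardner's capacity formula [12]. Montanari, Ruan, Sohn and Yan [3] derive the limiting error with a single label direction, and observe numerically that it decreases with width. Gaussian universality is proved for empirical risk minimization in [14, 15], and for max-margin classifiers in [4]. The theorem of [4] assumes one label direction and a smooth, centered activation, so it does not cover our model. Our proof of Theorem 1 adapts the methods of these papers. The main new results here are the critical angles.

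**Overparameterization and group performance.** Exact regression asymptotics are known under covariate shift [7] and for heterogeneous groups [8]. Moisescu-Pareja and Dohmatob [9] obtain non-monotone group errors from unequal covariances. Kini et al. [10] and Sarao Mannelli et al. [11] analyze group errors of linear classifiers on Gaussian mixtures. The harm proved in [5] comes from a spurious feature. To our knowledge, no earlier work determines the angle at which width starts to harm the minority in the model of [1].

## 5 Summary and discussion

We showed that the regression conclusion of [1] does not extend to all acute angles in classification, and we found the exact boundary in two regimes.

**What remains open?** Theorem 2(a) covers all proportions and signal strengths, but only large $\psi$ and $\gamma$. Theorem 3(a) covers all $\psi$ and $\gamma$, but only rare minorities with noiseless labels. We have not proved that $\theta<\theta_{\rm c}$ is safe for every choice of parameters. We do not treat obtuse angles, and the constants $C$ and $\varepsilon(\theta)$ are not explicit.

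**Practical implications.** In Corollary 4, the groups share a covariate distribution, and their Bayes classifiers can agree on an arbitrarily large fraction of inputs. Even this much similarity does not guarantee that a wider classifier is better for every group.

## Appendix A. The limit program

The proofs have three parts.

1. This appendix reduces the effect of width to a $2\times2$ linear system.
2. Appendix B determines the signs of its solution, proving Theorems 2 and 3 and Corollary 4.
3. Appendix C proves Theorem 1.

In Appendices A and B, we write $s=\sin\theta$, $c=\cos\theta$, $\mu_0=\sqrt{2/\pi}$ and
$$M(k,e)=\mathbb E(k+eG)_+=k\Phi(k/e)+e\varphi(k/e).$$
Given $(m,\xi)$, define
$$k=(\|m\|^2+\xi)^{-1/2},\quad v=km,\quad r_g=\beta_g^\top v,\quad S=v^\top Y-k\sqrt\xi\,G,\quad p=\mathbb P(S<k).$$
Thus $k$ is the normalized training margin, and $S$ is the normalized margin of a test point.

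### A.1 Optimality conditions

**Lemma 5.** *The feasible values of $\gamma$ form an interval $(\gamma_0,\infty)$ with $\gamma_0>0$. The solution is unique, is continuous in $\gamma$, and makes both constraints tight. Moreover, $k\to0$ as $\gamma\downarrow\gamma_0$. A triple $(A,m,\xi)$ with $A>0$ is optimal if and only if, for some $\nu>0$ and $\Lambda=p+\nu$,*
$$\mathbb E[(k-S)_+Y]=\nu v,\qquad \frac1\Lambda+\frac\lambda\nu=\psi,\tag{2}$$
$$\xi=\Big(\lambda+\frac{\nu^2}{\Lambda^2}\Big)A^2+\frac{L}{\psi\Lambda^2},\qquad\Big(\gamma-\frac{p^2}{\psi\Lambda^2}\Big)A^2=\frac{\lambda L}{(\psi\nu)^2}+\frac{L}{(\psi\Lambda)^2}+\frac{\|m\|^2}{\psi}.\tag{3}$$

*Proof.* The program is convex, since $\sqrt L$ is convex in $(m,\sqrt\xi)$ and nondecreasing in $\xi$. If (P2) is strict, we can lower $A$ by scaling all variables down slightly. If (P1) is strict, we can make (P2) strict by raising $q$. So both are tight at an optimum, and strict convexity of (P1) at fixed $A$ gives uniqueness.

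Feasibility is monotone in $\gamma$. It holds for large $\gamma$, with $A=q=t=1$, $m=0$ and $h=0$. It fails for small $\gamma$, because
$$L\ge\tfrac12\xi\,\mathbb P(m^\top Y\le0)\ge c_0A^2$$
for some $c_0>0$, while the right side of (P2) is $O(\sqrt\gamma A)$.

Scaling a feasible point up makes (P2) strict. Multiplying $m,h,A-t$ by $\sqrt{\gamma'/\gamma}$ then gives a feasible point for every $\gamma'$ near $\gamma$. Hence the feasible interval is open. By compactness and uniqueness, the solution is continuous, and $A\to\infty$ as $\gamma\downarrow\gamma_0$. The latter gives $k\to0$.

The scaling argument also shows that a point is optimal exactly when, for its value of $A$, it minimizes $\sqrt L-h/\sqrt\psi-\sqrt{\lambda\gamma}q$ over (P1), with minimum zero. We have $\partial_\xi L=p$. The Lagrange conditions, with multiplier $\nu/(2\sqrt L)$, are the first equation of (2) and
$$h=\frac{\sqrt{L/\psi}}{\Lambda},\qquad t=\frac{\nu A}{\Lambda},\qquad q=\frac{\sqrt{\lambda L/\gamma}}{\psi\nu}.$$
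Substituting into the two constraints and the definition of $\xi$ gives the remaining equations. ∎

We define the case $\psi=\infty$ by (1), allowing $\gamma=\infty$ with $\xi=0$. In this case $\nu=0$ and $\Lambda=p$. In every case, $\Lambda$ is a function of $p$ with $0<\Lambda'(p)\le1$, because (2) makes $\nu$ decreasing in $\Lambda$.

The logistic distribution is a scale mixture of centered Gaussians [18]. In group $g$ we may therefore write
$$y=\operatorname{sign}\big(\tau\beta_g^\top u+\sqrt{1-\tau^2}\,G'\big),$$
where $\tau\in(0,1]$ is independent of $(u,G')$. Its law is weakly continuous in $1/F_g$, and $\tau=1$ when $F_g=\infty$. Let $\mathbb E_g$ denote expectation in group $g$.

Put $\rho=\tau r_g$ and $e=\sqrt{1-\rho^2}$. Given $g$ and $\tau$, the variable $S$ has the law of $\rho|G|+eG'$, with density $2\varphi(x)\Phi(\rho x/e)$. In particular, $R_g=\mathbb E_g[\arccos\rho]/\pi$ is strictly decreasing in $r_g$.

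Conditionally on $g$ and $\tau$, Gaussian integration by parts gives
$$\mathbb E[f(S)Y]=\mathbb E[f'(S)]\,v+\mu_0\tau\,\mathbb E[f(eG)]\,\beta_g.\tag{4}$$
Taking $f(x)=(k-x)_+$ turns the first equation of (2) into
$$\Lambda v=\sum_g\varepsilon_gD_g\beta_g,\qquad D_g=\mu_0\mathbb E_g[\tau M(k,e)].\tag{5}$$
Hence $v=v_0\beta_0+v_1\beta_1$, with $v_g=\varepsilon_gD_g/\Lambda>0$. Since $\|v\|\le1$, it follows that $0<r_g<1$.

### A.2 Large samples

**Lemma 6.** *For $\psi=\infty$, (1) has a unique solution on an interval $(\gamma_0,\infty]$ containing $[1,\infty]$. It is smooth in $1/\gamma$, and $k\to0$ as $\gamma\downarrow\gamma_0$.*

*Fix a compact subinterval $\mathcal I$. Under small perturbations of $1/\psi$, $1/F_0$ and $1/F_1$, the problem remains feasible on $\mathcal I$, and $dv/d(1/\gamma)$ changes by a uniformly small amount. The same is true when a sufficiently small third group is added, if its direction is never parallel to $v$ on $\mathcal I$.*

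*Proof.* The function $L(\cdot,\xi)$ is coercive and has positive definite Hessian. At its minimizer, integration by parts gives $L=\mathbb E(1+\sqrt\xi G-m^\top Y)_++\xi p$. Hence $1/\gamma=\xi/L$ has derivative $(L-\xi p)/L^2>0$ in $\xi$. As $\xi\to\infty$, we have $k\to0$ and $\gamma\le L(0,\xi)/\xi\to1/2$.

Eliminate $\nu$ and $A$ using the second equations of (2) and (3). The remaining equations for $(m,\xi)$ are smooth in $(m,\xi,1/\gamma,1/\psi)$, and their derivatives are continuous in the other parameters. Smoothness extends across $\xi=0$ because $|r_g|<1$.

At $1/\psi=0$ we have $\psi\nu=\lambda$, and the equations become $\nabla_mL=0$ and $\xi-L/\gamma=0$. Their Jacobian is block triangular, with diagonal blocks $\nabla_m^2L\succ0$ and $1-p/\gamma>0$. The implicit function theorem therefore applies uniformly on $\mathcal I$. Lemma 5 identifies the perturbed solutions as the optimizers. ∎

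### A.3 Dependence on width

Let $f_S$ be the density of $S$, and define
$$J_g=-\partial_{r_g}\mathbb P(S<k\mid g)=\mu_0\mathbb E_g\Big[\frac{\tau\varphi(k/e)}e\Big],\qquad U_g=-\partial_{r_g}D_g=\mu_0\mathbb E_g\Big[\frac{\tau^2\rho\,\varphi(k/e)}e\Big].$$
Note that $0<U_g\le r_gJ_g$. Differentiating (5) and taking the inner product with $\beta_i$ gives $\sum_gT_{ig}\,dr_g=B_i\,dk$. Here $\eta=\Lambda'(p)$ and
$$T_{ig}=\Lambda\mathbf 1_{i=g}+\varepsilon_g\big(U_g\beta_i^\top\beta_g-\eta\,r_iJ_g\big),\qquad B_i=\mu_0\sum_g\varepsilon_g\mathbb E_g[\tau\Phi(k/e)]\,\beta_i^\top\beta_g-\eta\,r_if_S(k).$$
We now regard $\eta\in[0,1]$ as a free parameter. The numerators in Cramer's rule are
$$\Delta_0(\eta)=T_{11}B_0-T_{01}B_1,\qquad\Delta_1(\eta)=T_{00}B_1-T_{10}B_0.$$

**Lemma 7.**

*(a) The functions $\det T$ and $\Delta_i$ are affine in $\eta$. We have $\det T>0$ on $[0,1]$, and $\Delta_i(0)>0$.*

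*(b) At $\eta=1$, the entries of $T^{-1}$ are positive, and $B_i=\beta_i^\top\mathbb E[Y;S<k]$.*

*(c) The margin $k$ is strictly increasing in $\gamma$, and $dr_i/dk=\Delta_i/\det T$, evaluated at $\eta=\Lambda'(p)$. If $\psi=\infty$, then $dk/d(1/\gamma)<0$, including at $\gamma=\infty$.*

*Proof.* In $B$ and in each column of $T$, the coefficient of $\eta$ is a multiple of $(r_0,r_1)^\top$. So the three determinants are affine. At $\eta=0$, we have $\det T>0$ because $c<1$. Also $\Delta_0(0)=\Lambda B_0+\varepsilon_1U_1(B_0-cB_1)>0$, and symmetrically for $\Delta_1(0)$.

At $\eta=1$, the off-diagonal entries satisfy
$$T_{ig}\le\varepsilon_gJ_g(cr_g-r_i)=-\varepsilon_gJ_gs^2v_i<0.$$
On the other hand,
$$\sum_iv_iT_{ig}=\varepsilon_g\big(D_g+r_gU_g-\|v\|^2J_g\big)\ge\varepsilon_g\mu_0\mathbb E_g\big[\tau\big(M(k,e)-e\varphi(k/e)\big)\big]>0.$$
Hence the diagonal entries, the determinant and the entries of $T^{-1}$ are all positive. The formula for $B_i$ is (4) with $f=\mathbf 1_{(-\infty,k)}$. This proves (a) and (b).

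By (a), equation (5) locally determines $v$ as a smooth function of $k$. The pair $(k,v)$ determines $\gamma$, through (1) or through (2) and (3). So $k$ is continuous and locally injective in $\gamma$, and hence strictly monotone. It is increasing because it tends to zero at $\gamma_0$. For $\psi=\infty$, each of $k$ and $1/\gamma$ is a smooth function of the other, so the derivative cannot vanish. ∎

## Appendix B. The critical angles

### B.1 Proof of Theorem 2(a)

By Lemmas 6 and 7, it suffices to show that $B_0,B_1>0$ at $\psi=\gamma=\infty$. We treat $B_0$. The argument does not use $\varepsilon\le1/2$, so it also covers $B_1$.

Here $\|v\|=1$ and $S=v^\top Y$. Let $\theta_g\in(0,\theta)$ be the angle between $v$ and $\beta_g$. Write $\beta_0=\cos\theta_0\,v+\sin\theta_0\,v_\perp$.

**The component along $v_\perp$.** By (4),
$$\mathbb E[v_\perp^\top Y;S<k]=\mu_0\big(\varepsilon_0\sin\theta_0\,\mathbb E_0[\tau\Phi(k/e)]-\varepsilon_1\sin\theta_1\,\mathbb E_1[\tau\Phi(k/e)]\big).$$
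By (5), this combination vanishes if $\Phi(k/e)$ is replaced by $M(k,e)$. Since $k\Phi(k/e)=M(k,e)-e\varphi(k/e)$ and $\varphi(k/e)\le\varphi(k)$,
$$k\,\mathbb E[v_\perp^\top Y;S<k]\ge-Q\sin\theta_0,\qquad Q:=\frac{\varepsilon_0}{\pi}\exp(-k^2/2)\,\mathbb E_0[e].\tag{6}$$

**The component along $v$.** Put
$$\Omega=\frac{k\int_0^kx\varphi(x)\,dx}{\int_0^kx(k-x)\varphi(x)\,dx}\ \ge\ \max\{1,\,3\exp(-k^2/2)\},\qquad f(x)=x\big(k-\Omega(k-x)\big).$$
Since $\nu=0$, we have $\mathbb E[S(k-S)_+]=0$. Therefore $k\,\mathbb E[S;S<k]=\mathbb E[f(S);S<k]$.

On $(0,k)$, the function $f$ changes sign once, from negative to positive, and $\int_0^kf\varphi=0$. The ratio $f_S/\varphi$ is increasing, because $\rho>0$ in both groups. It follows that $\mathbb E[f(S);0<S<k]\ge0$.

For $x<0$ we have $f(x)\ge\Omega x^2$. In group $0$, let $\vartheta=\arccos\rho\ge\theta_0$, so that $e=\sin\vartheta$. Integration in polar coordinates gives
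$$\mathbb E_0[S^2;S<0\mid\tau]=\frac e\pi\Big(\frac{\vartheta}{\sin\vartheta}-\cos\vartheta\Big).$$
The expression in parentheses increases with $\vartheta$. Hence
$$k\,\mathbb E[S;S<k]\ge3Q\Big(\frac{\theta_0}{\sin\theta_0}-\cos\theta_0\Big).\tag{7}$$

Combining (6) and (7) yields $kB_0\ge Q\sin^2\theta_0\,(3H(\theta_0)-1)$. This is positive because $\theta_0<\theta\le\theta_{\rm w}$. ∎

### B.2 Rare minorities

In this subsection $F_0=F_1=\infty$. Write $e_g=\sqrt{1-r_g^2}$, $M_g=M(k,e_g)$, $P_g=\mathbb P(S<k\mid g)$ and $\kappa=k/e_1$.

**Lemma 8.** *Fix $\theta$, and consider a sequence of solutions with $\varepsilon\to0$, along which $\alpha$, $\gamma$ and $\psi\in(0,\infty]$ may vary. Then $\Delta_1(1)>0$ eventually, and*
$$\frac{\Delta_0(1)}{\Delta_1(1)}\ge c\Big(1-\frac{K_{\max}}{H(\theta)}\Big)+o(1).\tag{8}$$
*If $\psi=\infty$, then*
$$\frac{dr_0/dk}{dr_1/dk}=c\Big(1-\frac{K(\kappa)}{H(\theta)}\Big)+o(1).\tag{9}$$
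*If $\psi=\infty$ and $\gamma\in[1,\infty]$, then $\kappa\to\infty$.*

*Proof.* From (5) and $\Lambda\ge p$,
$$\frac{v_0}{v_1}=\frac{\varepsilon_0M_0}{\varepsilon_1M_1},\qquad\frac{v_1P_1}{\mu_0M_1}+\frac{v_0P_0}{\mu_0M_0}\le1,\tag{10}$$
with equality when $\psi=\infty$. Define
$$\omega=\exp(-k^2/2)\frac{\Phi(r_1\kappa)}{\Phi(\kappa)}\le1,\qquad\delta=1-r_1\omega,\qquad V=1-\frac{r_1P_1}{\mu_0M_1}.$$
Applying (4) within the majority, in the direction $\beta_1$, gives
$$\delta=\int_0^\infty x\exp(-x^2/2)\,\frac{\Phi((k-r_1x)/e_1)}{\Phi(\kappa)}\,dx,\qquad V=\int_0^\infty x\exp(-x^2/2)\,\frac{M(k-r_1x,e_1)}{M_1}\,dx.\tag{11}$$

Set $\eta=1$. Since $U_g=r_gJ_g$, the diagonal entries of $T$ equal $\Lambda$. The off-diagonal entry in column $g$ is $-\Lambda z_g$, where
$$z_g=s^2v_0v_1\frac{\varphi(k/e_g)}{e_gM_g}.$$
Thus $\Delta_0(1)=\Lambda(B_0+z_1B_1)$ and $\Delta_1(1)=\Lambda(B_1+z_0B_0)$. Put $\tilde B_i=B_i/(\mu_0\varepsilon_1\Phi(\kappa))$. Using $r_0=cr_1+s^2v_0$, we find
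$$\tilde B_1=\delta+O(\varepsilon),\qquad\tilde B_0=c\delta-s^2v_0\omega+O(\varepsilon).\tag{12}$$
Let $\ell=k+e_1$. By passing to subsequences, it suffices to treat two cases.

**Case 1: $\ell$ is bounded away from zero.** We have $M_0\le k+1$ and $M_1\ge\max\{k,\varphi(0)e_1\}$, so (10) gives $v_0\to0$. Also $\delta\ge1-r_1\exp(-k^2/2)$ is bounded away from zero. By (12), both $B_i$ are eventually positive, and so are both $\Delta_i(1)$. Since $r_0\le c+o(1)$, we have $z_0\to0$. The ratio in (8) is therefore at least $c+o(1)$.

This case cannot occur when $\psi=\infty$. Indeed, equality in (10) and $v_1\le r_1$ would give $V\le\varepsilon/p$. But $p$ is bounded away from zero. So is $V$, by (11) and the inequality $M(k-r_1x,e_1)\ge(M_1-x)_+$.

**Case 2: $\ell\to0$.** Since $e_1^2=1-\|v\|^2+s^2v_0^2$, we have $v_0\to0$, $v_1\to1$ and $r_0\to c$. Consequently $z_0\to0$ and $P_0/(\mu_0M_0)\to\theta/s$.

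Rescale $x$ by $\ell$ in (11). Dominated convergence gives
$$\delta\sim\frac{e_1^2I_2}{2I_0},\qquad V\sim\frac{e_1^2I_3}{6I_1},\tag{13}$$
uniformly in $\kappa$. Both quantities have order $\ell^2$.

Substituting $v_1=r_1-cv_0$ in (10) gives $v_0(\theta/s-c+o(1))\le V$. Equivalently,
$$s^2v_0\le(1+o(1))\,\frac{cV}{H(\theta)},\tag{14}$$
with equality when $\psi=\infty$. In particular $v_0=O(\ell^2)$, and $\varepsilon=O(v_0M_1)=O(\ell^3)=o(\delta)$. Moreover $z_1=s^2v_0v_1\varphi(\kappa)/(e_1^2I_1)$ is bounded.

By (12) and (13), $\Delta_1(1)>0$ eventually, and
$$\frac{\Delta_0(1)}{\Delta_1(1)}=c-\frac{s^2v_0}{\delta}+z_1+o(1)=c-\frac{s^2v_0}{V}K(\kappa)+o(1).$$
Together with (14), this proves (8) and (9).

Finally, let $\psi=\infty$ and $\gamma\ge1$. By (1),
$$1-\|v\|^2=\gamma^{-1}\mathbb E(k-S)_+^2=O(\ell^3+\varepsilon)=O(\ell^3).$$
Hence $e_1^2=O(\ell^3)$, and so $\kappa\to\infty$. ∎

### B.3 Proofs of the remaining results

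**Theorem 2(b).** Since $K(\infty)=1/3>H(\theta)$, Lemma 8 shows that, for all small $\varepsilon$, we have $dr_0/dk<0<dr_1/dk$ at $\psi=\infty$ and every $\gamma\in[1,\infty]$. By Lemma 7(c), the derivatives with respect to $1/\gamma$ are nonzero and have the opposite signs. By Lemma 6, these signs persist for large $\psi,F_0,F_1$. ∎

**Theorem 3(a).** Here $H(\theta)>K_{\max}$. By (8), $\Delta_0(1)>0$ for all small $\varepsilon$, uniformly in $\alpha,\psi,\gamma$. Lemma 7(a) gives $\Delta_0(\eta)>0$ on $[0,1]$, and Lemma 7(c) concludes the proof. ∎

**Theorem 3(b).** Take $\psi=F_0=F_1=\infty$. As $\gamma\downarrow\gamma_0$ with $\varepsilon$ fixed, $k\to0$ while $e_1$ stays bounded away from zero. Indeed, $e_1\to0$ would force both $v_0/v_1\to0$ and $M_0/M_1\to\infty$, contradicting (10). So $\kappa\to0$ as $\gamma\downarrow\gamma_0$.

At $\gamma=1$, the value of $\kappa$ is arbitrarily large for small $\varepsilon$. By continuity, $K(\kappa)=K_{\max}>H(\theta)$ at some $\gamma\in(\gamma_0,1)$. There $dr_0/dk<0$ for small $\varepsilon$, by (9). Apply Lemma 6 on a neighborhood of this $\gamma$. ∎

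**Corollary 4.** The third direction is $\beta_2=2c\beta_0-\beta_1$. First give this group proportion zero, and take $\psi=\infty$ and noiseless labels. By Lemma 8, uniformly in $\gamma\in[1,\infty]$,
$$\frac{d(\beta_2^\top v)/dk}{dr_1/dk}\to2c^2\Big(1-\frac1{3H(\theta)}\Big)-1\qquad(\varepsilon\to0).$$
The limit is negative because $H(\theta)<2/3$. Fix a small $\varepsilon$. Since $v$ lies strictly between $\beta_1$ and $\beta_0$, it is not parallel to $\beta_2$. Lemma 6 preserves the sign for a small positive third proportion, large finite signal strength and large finite $\psi$. ∎

**Size of the effect.** Let $\psi=\infty$ with noiseless labels. Equations (10), (13) and (14) give $e_1^3I_3\sim6\varphi(0)(\theta-sc)\varepsilon$. From $r_0=cr_1+s^2v_0$, we obtain
$$\frac\theta\pi-R_0\sim\frac{c}{\pi s}\big(6\varphi(0)(\theta-sc)\varepsilon\big)^{2/3}\cdot I_3^{-2/3}\Big(\frac{I_3}{6I_1H(\theta)}-\frac12\Big).$$
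The ratio of the values at $\kappa=0$ and $\kappa=\infty$ is $(\pi/2)^{1/3}(2-3H(\theta))$.

## Appendix C. Proof of Theorem 1

We solve a Gaussian surrogate, transfer the solution to the actual features on vectors with small coordinates, and then show that $\hat a$ is such a vector. The argument applies equally to two or three groups. Stars denote the solution of the limit program, and "w.h.p." means with probability tending to one.

Split $W=(W_0,W_1)$ according to $x=(u,x')$. Let $\bar z_j$ be $\alpha\mu_0$ times the norm of row $j$ of $W_1$, and put $\Sigma=W_1W_1^\top+\lambda I$. Define
$$m(a)=W_0^\top a,\qquad b(a)=\bar z^\top a,\qquad\xi(a)=a^\top\Sigma a,$$
$$\mathcal A_B=\{a:\ \|a\|_2\le B,\ |b(a)|\le B,\ \|a\|_\infty\le n^{-1/4}\}.$$
Let $X$ have rows $x_i$, let $Z$ have rows $z_i=z(x_i)$, and set
$$\mathcal L(a)=\Big(\frac1n\sum_i(1-y_ia^\top z_i)_+^2\Big)^{1/2}.$$
The surrogate loss $\tilde{\mathcal L}$ uses instead $\tilde z_i=\bar z+Wx_i+\sqrt\lambda\,\tilde g_i$, with independent standard Gaussian vectors $\tilde g_i$.

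Gaussian concentration and the standard norm bound for matrices with independent sub-Gaussian rows [19] give, w.h.p.,
$$\|W\|+\|X\|/\sqrt n+\|Z-\mathbf 1\bar z^\top\|/\sqrt n+\|\bar z-\alpha\mu_0\mathbf 1\|_2\le C.\tag{15}$$

### C.1 The Gaussian surrogate

**Lemma 9.** *Fix $B,\eta>0$.*

*(a) There is $\eta'>0$ such that, w.h.p., $\tilde{\mathcal L}(a)\ge\eta'$ whenever $\|a\|\le A^*+\eta'$, $|b(a)|\le B$ and $\|(m(a),b(a),\xi(a))-(m^*,0,\xi^*)\|\ge\eta$.*

*(b) W.h.p., some $a$ has $\|a\|\le A^*$, $b(a)=0$, $\|a\|_\infty\le n^{-1/4}$ and $\tilde{\mathcal L}(a)\le\eta$.*

*Proof.* We use Gordon's inequality and its convex converse [13]. For compact sets, continuous $\Psi$, and independent standard Gaussian $\mathbf G,g,g'$, let
$$O=\min_w\max_\zeta\ \zeta^\top\mathbf Gw+\Psi(w,\zeta),\qquad O'=\min_w\max_\zeta\ \|w\|g^\top\zeta-\|\zeta\|g'^\top w+\Psi(w,\zeta).$$
Then $\mathbb P(O<x)\le2\mathbb P(O'\le x)$. If the sets are convex and $\Psi$ is convex–concave, then also $\mathbb P(O>x)\le2\mathbb P(O'\ge x)$. Additional minimization variables may appear in $\Psi$.

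First condition on $W$ and all $(u_i,y_i)$, and apply this to $\min\tilde{\mathcal L}$, with $w=(W_1^\top a,\sqrt\lambda a)$ and $g'=(g_1,g_2)$. Let $h(a)$ be the component of $W_1^\top a$ along $g_1$, and let $t(a)$ be the norm of the remainder. Let $q(a)$ be the component of $a$ along $g_2$. Then $\xi(a)=\lambda\|a\|^2+t^2+h^2$.

By the uniform law of large numbers, the auxiliary objective is, up to $o_P(1)$,
$$\Big(\big[\mathbb E(1+\sqrt\xi G-m^\top Y-yb)_+^2\big]^{1/2}-h/\sqrt\psi-\sqrt{\lambda\gamma}\,q\Big)_+.\tag{16}$$
The expectation is strictly convex in $b$. It is even in $b$, since $(u,y)$ and $(-u,-y)$ have the same law. Thus it exceeds $L(m,\xi)$ unless $b=0$.

Next condition on $g_1,g_2$, and apply the comparison to $\min\|W^\top a-w\|$ over bounded sets of pairs $(a,w)$. Now $m,h,t$ denote the corresponding parts of $w$. The auxiliary objective is
$$\Big(\big\|\,\|a\|g/\sqrt d-w\big\|-g'^\top a/\sqrt d\Big)_+.$$
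Its minimum over the unconstrained directions is, up to $o_P(1)$,
$$\Big(\sqrt{\|m\|^2+h^2+(\|a\|-t)^2}-\sqrt{\gamma\psi(\|a\|^2-q^2)}\Big)_+.$$
Hence all bounded $a$ satisfy (P1) with $A=\|a\|$, up to $o_P(1)$. Part (a) follows from (16), compactness, and the uniqueness and tightness in Lemma 5.

For (b), apply the convex converse to the set where $\|a\|\le A^*$, $(q,m,h)=(q^*,m^*,h^*)$ and $t\le t^*$. It gives a vector for which (16), with the term $yb$ omitted, is $o_P(1)$. A second application shows that the loss for the centered features $\tilde z_i-\bar z$ has minimum $o_P(1)$ on $\{\|a\|\le A^*\}$.

Let $\tilde a$ be the shortest vector whose centered loss is at most $\eta/2$. The centered feature matrix is invariant in law under rotations of $\mathbb R^N$, jointly with the labels. So $\tilde a$ has uniform direction. Therefore $\|\tilde a\|_\infty=O_P(\sqrt{\log n/n})$ and, by (15), $b(\tilde a)=O_P(1)$. Projecting $\tilde a$ orthogonally to $\bar z$ moves it by $O_P(n^{-1/2})$ and proves (b). ∎

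### C.2 Comparison with the actual features

**Lemma 10.** *If $\mathcal A\subseteq\mathcal A_B$ is nonempty, compact and depends only on $W$, then $\min_{\mathcal A}\mathcal L-\min_{\mathcal A}\tilde{\mathcal L}\to0$ in probability.*

*Proof.* We follow the finite-temperature interpolation of [15], using a Stein kernel [17]. Condition on $W$ and all $(u_i,y_i)$. The estimates below hold w.h.p., uniformly in $\|u\|\le\log n$ and $a,a'\in\mathcal A_B$.

**Mean and covariance.** A second-order expansion gives
$$\mathbb E[z_j\mid u]=\bar z_j+(W_0u)_j+O\big((W_0u)_j^2\big).$$
The vector of errors has norm $o(1)$, so we may treat the two models as having equal conditional means.

Let $\mathbf R$ be the correlation matrix of $W_1x'$, and let $c_l$ be the normalized Hermite coefficients of $\sigma$. Schur's inequality gives $\|\mathbf R^{\circ l}\|\le\|\mathbf R\|\le C$ for the entrywise powers. As a function of its standardized input, each $z_j$ is within $o(1)$ of $\sigma$ in $L^2$. Hence $\operatorname{Cov}(z\mid u)=\sum_{l\ge1}c_l^2\mathbf R^{\circ l}+o(1)$ in operator norm.

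The off-diagonal entries of $\mathbf R$ are $O(\sqrt{\log d/d})$, so $\mathbf R^{\circ l}=I+o(1)$ uniformly in $l\ge3$. By [16, Theorem 2.1], $\mathbf R^{\circ2}=I+\mathbf 1\mathbf 1^\top/d+o(1)$ in operator norm. By (15), $\mathbf 1^\top a=O(1)$ on $\mathcal A_B$. Since $c_1=1$ and $\sum_{l\ge2}c_l^2=\lambda$, we obtain $a^\top(\operatorname{Cov}(z\mid u)-\Sigma)a'=o(1)$.

**The Stein kernel.** Put $D(x')=\operatorname{diag}\sigma'(W_0u+W_1x')$. With $x''$ an independent copy of $x'$, define
$$\mathcal T=\int_0^1\mathbb E\big[D(rx'+\sqrt{1-r^2}\,x'')\mid x'\big]\,dr\;W_1W_1^\top D(x').$$
The Gaussian covariance identity gives $\mathbb E[(z-\mathbb Ez)f(z)]=\mathbb E[\mathcal T\nabla f(z)]$. In particular, $\mathbb E\mathcal T=\operatorname{Cov}(z\mid u)$. The quantity $\mathcal E(a,a')=a^\top(\mathcal T-\Sigma)a'$ is bounded by a constant.

Replace $\sigma'$ by its linear interpolation on $[-\eta,\eta]$. This changes $\mathcal E$ by $O(\sqrt\eta)$ in $L^2$. It also makes $\mathcal E$ Lipschitz in $x'$, with constant $O(n^{-1/4}/\eta)$. The Poincaré inequality, followed by $\eta\to0$, yields
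$$\sup_{a,a'\in\mathcal A_B}\mathbb E\,\mathcal E(a,a')^2\to0.\tag{17}$$

**Interpolation.** Both minima are $O(n^{-1/2})$-Lipschitz in the remaining Gaussian variables. It therefore suffices to compare the expectations of their squares.

Take a fine net of $\mathcal A$ in the metric $\|a-a'\|+|b(a)-b(a')|$, of size $\exp(O(n))$. For a large constant $\Gamma$, each squared minimum is approximated in $L^1$, as closely as desired, by
$$\mathcal F=-\frac1{\Gamma n}\log\sum_{a\in\text{net}}\exp\Big(-\Gamma\sum_i\ell_i(a)\Big),$$
where $\ell_i$ is the squared hinge loss of sample $i$.

Interpolate the centered features of the two models with weights $\sqrt t$ and $\sqrt{1-t}$. Let $\langle\cdot\rangle$ average over independent draws $a,a'$ from the Gibbs measure defined by this sum. Integration by parts gives
$$\Big|\frac{d}{dt}\mathbb E\mathcal F\Big|\le\frac{C_\Gamma}n\sum_i\mathbb E\Big\langle\big(|\mathcal E_i(a,a)|+|\mathcal E_i(a,a')|\big)\big(1+\ell_i(a)+\ell_i(a')\big)\Big\rangle.$$

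Let $\langle\cdot\rangle_i$ be the Gibbs measure without sample $i$, which is independent of that sample. Tilting by $\exp(-\Gamma\ell_i)$ lowers the mean of $\ell_i^2$, so
$$\mathbb E\langle\ell_i^2\rangle\le\mathbb E\langle\ell_i^2\rangle_i\le C(1+\|u_i\|^4).$$
By Jensen's inequality, the density of the tilt is at most $\exp(\Gamma\langle\ell_i\rangle_i)$. Splitting according to whether $\langle\ell_i\rangle_i\le M$ gives, for every $M>0$,
$$\mathbb E\langle\mathcal E_i^2\rangle\le\exp(2\Gamma M)\sup_{a,a'}\mathbb E\,\mathcal E_i(a,a')^2+C(1+\|u_i\|^2)/M.$$
By (17) and Cauchy–Schwarz, the derivative tends to zero uniformly in $t$. ∎

### C.3 The hard-margin solution

The idea of using the spread of the dual solution comes from [4]. Let $Z'$ denote either $Z$ or $Z$ with one column deleted. We claim that, w.h.p., for all such $Z'$ and all $\zeta\in\mathbb R^n$,
$$\sqrt n\,\|\zeta\|_2\le C\big(\|\zeta\|_1+\|Z'^\top\zeta\|_2\big).\tag{18}$$

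Split the columns of $Z$ into two halves, so that each $Z'$ contains one half entirely. Within a half, form the matrix $E$ of differences of disjoint pairs of columns. Given $X$, its columns are independent, centered and uniformly sub-Gaussian. Their covariance is at least $c_0I$. This follows from the fourth Hermite term, since $c_4\ne0$ and the fourth entrywise power of the normalized Gram matrix of $X$ is $I+o(1)$.

Bernstein's inequality and a union bound over sparse nets [19] give $\|E\|\le C\sqrt n$. They also give $\|E^\top\zeta\|\ge c_0'\sqrt n\|\zeta\|$ for all $c_0'n$-sparse $\zeta$, for some $c_0'>0$. Apply this to the largest $c_0'n$ coordinates of a general $\zeta$. The remaining coordinates have norm $O(\|\zeta\|_1/\sqrt n)$, and $\|E^\top\zeta\|\le\sqrt2\|Z'^\top\zeta\|$. This proves (18).

**Separability.** By Lemmas 9(b) and 10, some $a$ has $\|a\|\le A^*$, $\|a\|_\infty\le n^{-1/4}$ and $\mathcal L(a)=o_P(1)$. The loss remains $o_P(1)$ when any one coordinate is deleted. If $y_i\zeta_i\ge0$ for all $i$, then
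$$A^*\|Z'^\top\zeta\|\ge\zeta^\top Z'a\ge\|\zeta\|_1-o_P(1)\sqrt n\,\|\zeta\|_2.$$
The maximum margin equals the minimum of $\|Z'^\top\zeta\|/\|\zeta\|_1$ over such $\zeta$. By (18), all $N+1$ hard-margin problems are therefore feasible w.h.p., with solutions of norm at most $A^*+o_P(1)$.

For each problem, a signed dual solution $\zeta$ satisfies $\|\zeta\|_1=\|Z'^\top\zeta\|^2$, and $Z'^\top\zeta$ is the primal solution. So $\|\zeta\|_2\le C/\sqrt n$, by (18).

**Small coordinates.** Let $Z_j$ be column $j$, and let $\zeta^{(j)}$ be a dual solution computed without it. The dual problem minimizes $\frac12\|Z'^\top\zeta\|^2-y^\top\zeta$. Restoring the column adds the term $\frac12(Z_j^\top\zeta)^2$. Comparing the two minimizers gives $|\hat a_j|\le|Z_j^\top\zeta^{(j)}|$.

Row $j$ of $W$ is independent of $\zeta^{(j)}$. By Gaussian concentration, w.h.p. and simultaneously for all $j$, the quantity $Z_j^\top\zeta^{(j)}$ is within $C\log n/\sqrt n$ of its conditional mean
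$$\alpha\mu_0\sum_i\zeta^{(j)}_i\|x_i\|/\sqrt d.$$
By (15) and $\|Z'^\top\zeta^{(j)}\|\le C$, we have $|\mathbf 1^\top\zeta^{(j)}|\le C/\sqrt n$. Also $\sum_i(\|x_i\|/\sqrt d-1)^2\le C$ w.h.p. The mean is thus $O(n^{-1/2})$, and $\|\hat a\|_\infty\le n^{-1/4}$ w.h.p.

Each label occurs at least $n/3$ times w.h.p., so the margin constraints and (15) also give $|b(\hat a)|\le C$. Hence $\hat a\in\mathcal A_B$ for a constant $B$.

**Test error.** Since $\mathcal L(\hat a)=0$, Lemmas 9(a) and 10 imply that
$$(m(\hat a),b(\hat a),\xi(\hat a))\to(m^*,0,\xi^*)$$
in probability.

Given $u$, Stein's bound [17] says that the total variation distance between the centered score $a^\top(z-\mathbb Ez)$ and $N(0,\xi(a))$ is at most $2\,\mathbb E|\mathcal E(a,a)|/\xi(a)$. We have $\xi^*>0$, and (17) is uniform on $\mathcal A_B$. The score of a fresh point is therefore asymptotically $N(m^{*\top}u,\xi^*)$, given $u$. Its label depends on $x$ only through $u$, so the error on group $g$ converges to $R_g(\gamma)$. ∎
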